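# Optimal Shifts for Cycle Spinning in Wavelet-Regularized Inverse Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cycle spinning minimizes a shift-invariant cost when it runs through all $K=2^J$ shifts of a $J$-level wavelet transform. We determine how many shifts are needed to come within a factor $1+\varepsilon$ of the minimum, for every linear inverse problem. The answer is of order $\min(K,\varepsilon^{-2/3})$ for the Haar wavelet and $\min(K,\varepsilon^{-1/2})$ for smooth wavelets. We give explicit shifts and matching lower bounds. The optimal accuracy of $n$ shifts depends on the largest power of two that divides $n$. Consecutive, dyadically equispaced, and random lists of shifts all fail to approach the minimum uniformly in $J$.**

***Index Terms*—Cycle spinning, discrepancy, linear inverse problems, sparsification, wavelet regularization.**

## I. Introduction

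Consider the recovery of a signal $\mathbf x\in\mathbb R^N$ from a noisy version $\mathbf y$ of $\mathbf{Hx}$, where $\mathbf H$ is a known matrix. Let $\mathbf W_k$ be a periodic orthogonal wavelet transform with $J$ levels, whose basis functions are shifted by $k$ samples. The length $N$ is a multiple of $K=2^J$. Averaging the penalties $R_k(\mathbf x)=\|\mathbf W_k\mathbf x\|_1$ gives a cost with a shift-invariant regularizer,

$$f(\mathbf x)=\tfrac12\|\mathbf y-\mathbf{Hx}\|_2^2+\lambda R(\mathbf x),\qquad R=\frac1K\sum_{k=0}^{K-1}R_k.\tag{1}$$

Cycle spinning originated in denoising [1] and was carried over to inverse problems in [2]. Given a list of shifts $S=(s_0,\dots,s_{n-1})$, it performs the updates

$$\mathbf x^{t}=\mathbf W_{k_t}^T\,\mathcal T\Big(\mathbf W_{k_t}\big(\mathbf x^{t-1}-\gamma_t\mathbf H^T(\mathbf H\mathbf x^{t-1}-\mathbf y)\big);\gamma_t\lambda\Big),\tag{2}$$

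where $\mathcal T$ is soft-thresholding and $k_t=s_{t\bmod n}$. Kamilov, Bostan, and Unser [3] identified the cost that (2) minimizes with diminishing steps and bounded iterates (see also [4]). For the list $S$, it is

$$f_S(\mathbf x)=\tfrac12\|\mathbf y-\mathbf{Hx}\|_2^2+\lambda R_S(\mathbf x),\qquad R_S=\frac1n\sum_{i=0}^{n-1}R_{s_i}.\tag{3}$$

They use all $K$ shifts, so that $f_S=f$. The length of one cycle is then exponential in the depth. We ask how much of their justification survives with a short cycle, and which shifts that cycle should contain. We measure the *loss* of a list by

$$\mathcal L(S)=\sup\ \frac{f(\widehat{\mathbf x}_S)}{\min f}-1,\tag{4}$$

where the supremum is over all $N$, $\mathbf H$, $\mathbf y\ne\mathbf 0$, $\lambda>0$, and all minimizers $\widehat{\mathbf x}_S$ of $f_S$. This quantity does not depend on the algorithm that computes $\widehat{\mathbf x}_S$.

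To our knowledge, this question has not been studied. Shift-invariant shrinkage has a variational interpretation [5], the solutions of cycle spinning are characterized in [6], and denoising thresholds for consecutive shifts are derived in [7]. The general theorem on sparsifying sums of norms [8] keeps $N\varepsilon^{-2}$ terms up to logarithms, which is more than $K$. If single rows may be selected instead of whole bases, then $\mathcal O(N\varepsilon^{-2})$ rows suffice, and this is optimal for general matrices [9].

Our construction draws on three known ideas. An odd number of equispaced shifts stays equispaced at every dyadic scale, as in the one-third trick [10] and Chan's shifting lemma [11]. Binary linear recurrences generate points whose distribution is preserved by a shift of digits [12]. Locally antithetic points improve quadrature [13], [14]. The difficulty here is that one list of integers must be an accurate quadrature rule at all $J$ scales at once.

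## II. Main Result

Let $\varphi_j$ and $\psi_j$ be the unit-norm scaling and wavelet sequences of level $j$ of a real orthogonal FIR filter bank. We make the usual assumptions that $\widehat\varphi_1(0)=\sqrt2$ and that $\widehat\varphi_1$ has no zero in $[-\pi/2,\pi/2]$. As in the definition of the cost in [3], $R_k$ includes the lowpass coefficients.

Write $\Delta_hg=g[\cdot+h]-g$ and $\Delta=\Delta_1$. We say that the wavelet has *regularity* $\sigma\in[0,1)$ if

$$\|\Delta_h\Delta\theta\|_1\le C\,2^{-j/2}(h/2^j)^\sigma\qquad\text{for all } j,h\ge1,\ \theta\in\{\varphi_j,\psi_j\}.\tag{5}$$

The Haar wavelet has regularity $0$. Daubechies wavelets with four or more vanishing moments have a regularity $\sigma>1/2$ (Section V-A). Throughout, the positive constants $c$ and $C$ depend only on the filters, on $\sigma$, and, in Theorem 2, on the dimension. They never depend on $J$, $N$, or $n$.

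We now define the shifts. For $i\in\{0,\dots,n-1\}$, let $b(i)=\lfloor 2i/n\rfloor$. Let $e(i)=0$ if $n$ is odd, and let $e(i)\in\{0,1\}$ be the parity of $(i\bmod n/2)+b(i)$ if $n$ is even. Set

$$\pi(i)=2i+e(i)-n\,b(i),\qquad s_i=\sum_{r=0}^{J-1}2^{J-1-r}\,b(\pi^r(i)),\tag{6}$$

and $S_n=(s_0,\dots,s_{n-1})$. The map $\pi$ is a permutation. Indeed, it is doubling modulo $n$ when $n$ is odd, and $\pi(i)$ determines both $i\bmod n/2$ and $b(i)$ when $n$ is even.

**Theorem 1:** Let $n=2^am$ with $m$ odd.

(i) Suppose that the wavelet has regularity $\sigma\neq1/2$, and let $\beta=\min(1,\sigma+1/2)$. Then

$$|R_{S_n}(\mathbf x)-R(\mathbf x)|\le\frac{C}{2^{\beta a}\,n}R(\mathbf x)\ \text{ for all }\mathbf x,\qquad \mathcal L(S_n)\le\frac{C}{2^{\beta a}\,n}.\tag{7}$$

(ii) If $a\le J-2$, then every list $S$ of length $n$ satisfies $\mathcal L(S)\ge c/(2^an)$. For the Haar wavelet, it satisfies $\mathcal L(S)\ge1/(3\cdot2^{a/2}n)$.

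All proofs are in the Appendix. For $a\le J-2$, the two bounds match and give the following orders for the smallest possible loss.

| | $n=2^am$ | $n$ odd | $n$ a power of two |
|---|---|---|---|
| Haar | $2^{-a/2}n^{-1}$ | $n^{-1}$ | $n^{-3/2}$ |
| $\sigma>1/2$ | $2^{-a}n^{-1}$ | $n^{-1}$ | $n^{-2}$ |

Hence the shortest cycle with loss at most $\varepsilon\le1$ has length of order $\min(K,\varepsilon^{-2/3})$ in the first case and $\min(K,\varepsilon^{-1/2})$ in the second. Moreover, for large $a\le J-2$, the best list of $2^a+1$ shifts is much worse than the best list of $2^a$ shifts.

For $n=2^a$, the $n$ bases contain at most $(a+1)N$ distinct vectors. Thus (7) also sparsifies the undecimated transform with $\mathcal O(N\log(2/\varepsilon))$ rows, compared with the $\mathcal O(N\varepsilon^{-2})$ guaranteed by [9].

The obvious lists do not share these properties.

**Proposition 1:** Let $J\ge2$. Then $\mathcal L(S)\ge c$ for any list of $n\le K/64$ consecutive shifts, and for the list of multiples of $K/n$ when $n<K$ is a power of two. A list of $n$ independent uniform shifts has expected loss at least $c/\sqrt n$. For fixed $n$, its loss is at least $c$ with probability tending to one as $J\to\infty$.

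The last two statements concern a list that is drawn once. They do not apply to shifts that are redrawn at every iteration.

For images and volumes, let $\mathbf W_k$, $k\in\mathbb Z^d$, be the usual separable transform with $2^d-1$ detail subbands per level. Let $R$ be the average of all $K^d$ penalties, and let $S_n^d$ be the Cartesian power of $S_n$.

**Theorem 2:** We have $|R_{S_n^d}-R|\le\varepsilon R$, where

- $\varepsilon=C/(2^{ad/2}n)$ for the Haar wavelet in any dimension $d$;
- $\varepsilon=C/(2^an)$ if $d\in\{2,3\}$ and the wavelet has regularity $\sigma>d/2-1$.

If $\varepsilon<1$, then $\mathcal L(S_n^d)\le2\varepsilon/(1-\varepsilon)$.

In particular, $\mathcal O(1/\varepsilon)$ shifts suffice for images of any size and any depth of decomposition.

## III. Examples

For odd $n$, (6) reduces to $s_i=\lfloor iK/n\rfloor$. For $n=2^a$ with $2\le a\le J$, the leading $a$ binary digits of $s_i$ are those of $i$. Each further digit is the sum modulo 2 of the digits one place and $a$ places before it.

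For $K=64$ and $n=8$, this gives

$$S_8=(0,14,19,29,39,41,52,58).$$

Modulo 8, every residue occurs once. Modulo 16, the shifts form the pairs $(0,3)$, $(4,7)$, $(9,10)$, $(13,14)$, each symmetric within its quarter of the period. The same holds modulo 32, with the pairs $(0,7)$, $(9,14)$, $(19,20)$, $(26,29)$.

As a test, take the Haar wavelet, $N=128$, and a signal whose only nonzero samples are two neighbors equal to $1$ and $-1$. Formula (20) below gives $R\approx2.19$. As the signal is translated, $R_{S_8}$ ranges from about $2.15$ to $2.26$. For the list $(0,8,\dots,56)$, the range is from about $1.41$ to $3.89$.

## IV. Conclusion and Future Work

The variational justification of cycle spinning holds to any fixed accuracy with a cycle whose length is independent of the depth. In one dimension, we found the optimal order of this length for the Haar wavelet and for smooth wavelets.

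Our bounds do not match for other wavelets of low regularity, and we do not claim that Theorem 2 is sharp for $d\ge2$, where lists without product structure may do better. The loss (4) is a worst-case measure of the cost. The effect of the new shifts on typical reconstruction errors remains to be tested.

## V. Appendix

### A. Useful Facts about Wavelets and Differences

Signals are $N$-periodic sequences, and their sums and norms are taken over one period. Filters are finitely supported sequences on $\mathbb Z$, and $\check\theta[p]=\theta[-p]$. The letters $\theta$ and $\eta$ range over the atoms $\psi_1,\dots,\psi_J,\varphi_J$. Their levels are always denoted by $j$ and $l$, respectively.

Recall from [15] that

$$\widehat\varphi_j(\omega)=\prod_{r=0}^{j-1}\widehat\varphi_1(2^r\omega),\qquad\widehat\psi_j(\omega)=\widehat\psi_1(2^{j-1}\omega)\,\widehat\varphi_{j-1}(\omega),\tag{8}$$

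where $\widehat\varphi_1(\pi)=\widehat\psi_1(0)=0$, $|\widehat\psi_1(\pi/2)|=1$, and $|\widehat\psi_1(\pi)|=\sqrt2$. Level-$j$ sequences are supported on an interval of length at most $C2^j$. Since $\psi_j$ has zero sum, $\psi_j=\Delta\Psi_j$ for a sequence $\Psi_j$ supported on such an interval. Hence

$$\|\theta\|_1\le C2^{j/2},\qquad\|\Psi_j\|_1\le C2^{3j/2},\qquad\|\theta\|_\infty\le\|\Delta\theta\|_1\le C2^{-j/2}.\tag{9}$$

Only the last bound requires regularity. It follows from (5) with $h$ just larger than the length of the support.

Condition (5) holds if the continuous scaling function $\phi$ belongs to the Sobolev space $H^{1+\sigma}$. Indeed, $\theta[p]=\int2^{-j/2}\vartheta(t/2^j)\phi(t-p)\,dt$, where $\vartheta$ is the continuous scaling function or wavelet. Since $\phi$ is bounded and compactly supported,

$$\|\Delta_h\Delta\theta\|_1\le C2^{-j/2}\|\vartheta'(\cdot+h2^{-j})-\vartheta'\|_{L^1}\le C2^{-j/2}(h/2^j)^\sigma.$$

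The Sobolev exponent of the Daubechies family exceeds $3/2$ from four vanishing moments on [15], [16].

Let $u_\theta=\check\theta*\mathbf x$ and $r_\theta=2^{-j}\|u_\theta\|_1$. Averaging the identity $\mathbf x=\mathbf W_k^T\mathbf W_k\mathbf x$ and the penalty $R_k$ over $k$ gives

$$\mathbf x=\sum_\eta2^{-l}\,\eta*u_\eta,\qquad R(\mathbf x)=\sum_\eta r_\eta.\tag{10}$$

Let $D_hg=g[\cdot+h]-2g+g[\cdot-h]$. The kernel $\Lambda_h[p]=(h-|p|)_+/h^2$ has unit mass and Fourier transform $\sin^2(h\omega/2)/(h\sin(\omega/2))^2$. Therefore,

$$D_1\Lambda_h*g=h^{-2}D_hg,\qquad\Lambda_{2h}-\Lambda_h=\tfrac14D_h\Lambda_h,\qquad\|\Delta\Lambda_h\|_1=2/h.\tag{11}$$

Finally, we use a discrete form of Kato's inequality [17]:

$$\|D_h|u|\|_1\le2\|D_hu\|_1.\tag{12}$$

To see this, note that $D_h|u|\ge-|D_hu|$ pointwise and that $D_h|u|$ has zero sum.

### B. The Loss as a Distortion of Norms

Let $\mu_j[p]$ be the fraction of entries of $S$ that are congruent to $p$ modulo $2^j$, and let $w_j=\mu_j-2^{-j}$. Then

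$$R_S(\mathbf x)=\sum_\theta\langle\mu_j,|u_\theta|\rangle,\qquad R_S(\mathbf x)-R(\mathbf x)=\sum_\theta\langle w_j,|u_\theta|\rangle.\tag{13}$$

Let $\alpha_+$ and $\alpha_-$ be the supremum and infimum of $R_S(\mathbf x)/R(\mathbf x)$ over all $N$ and $\mathbf x\ne\mathbf0$. They are finite and positive because the atoms have finite support. The average of $R_S$ over the translates of $\mathbf x$ is $R(\mathbf x)$, so $\alpha_-\le1\le\alpha_+$.

**Lemma 1:** $\mathcal L(S)=\alpha_+/\alpha_--1$.

*Proof:* We have $\alpha_-f\le f_S\le\alpha_+f$, so $f(\widehat{\mathbf x}_S)\le(\alpha_+/\alpha_-)\min f$.

Conversely, keeping $T$ periods of a signal $\mathbf x$ and padding with zeros gives the penalties $TR(\mathbf x)+\mathcal O(1)$ and $TR_S(\mathbf x)+\mathcal O(1)$. Given $\delta>0$, we can thus find finitely supported signals $\mathbf x_\pm$ whose ratios $R_S/R$ are within $\delta$ of $\alpha_\pm$. Translate them by multiples of $K$ and take $N$ large, so that no shifted atom meets both supports. Normalize them so that $R_S(\mathbf x_-)=1$ and $R_S(\mathbf x_+)=1+\delta$.

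Choose $\mathbf H$ with kernel spanned by $\mathbf x_+-\mathbf x_-$, and let $\mathbf y=\mathbf H\mathbf x_-\neq\mathbf 0$. On the line $\mathbf{Hx}=\mathbf y$,

$$R_S\big((1-t)\mathbf x_-+t\mathbf x_+\big)=|1-t|+(1+\delta)|t|,$$

which exceeds $1$ unless $t=0$. Since $f_S(\widehat{\mathbf x}_S)\le f_S(\mathbf x_-)=\lambda$, it follows that $\widehat{\mathbf x}_S\to\mathbf x_-$ as $\lambda\to0$. Also, $\min f\le\lambda R(\mathbf x_+)$. Hence $1+\mathcal L(S)\ge R(\mathbf x_-)/R(\mathbf x_+)$, and we let $\delta\to0$. ■

In particular, for every signal $\mathbf x$ and every translate $\mathbf x'$ of it,

$$|R_S(\mathbf x)-R_S(\mathbf x')|\le(\alpha_+-\alpha_-)R(\mathbf x)\le\mathcal L(S)R(\mathbf x).\tag{14}$$

### C. Main Technical Lemmas

Lemmas 2–4 give the upper bounds, and Lemma 5 gives the general lower bound. Sums over $h$ always run over powers of two, starting from $1$.

**Lemma 2:** Let $S=S_n$. If $j\le a$, then $w_j=0$. If $a<j\le J$, then every signal $g$ satisfies

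$$n\,|\langle w_j,g\rangle|\le\min\big(\|\Delta g\|_1,\ 2^{j-a+3}\|D_1g\|_1\big).\tag{15}$$

*Proof:* Define

$$t_j(i)=\sum_{r=0}^{j-1}2^{j-1-r}b(\pi^r(i)),\qquad E_j(i)=\sum_{r=0}^{j-1}2^{j-1-r}e(\pi^r(i)).$$

Induction on (6) gives

$$2^ji+E_j(i)=n\,t_j(i)+\pi^j(i).\tag{16}$$

Since $s_i\bmod2^j=t_j(\pi^{J-j}(i))$ and $\pi$ is a permutation, $\mu_j$ is the distribution of $t_j(i)$ for uniform $i$. Put

$$\xi_i=i+2^{-j}\big(E_j(i)+\tfrac12\big)\in(i,i+1),\qquad\zeta_p=np/2^j.$$

By (16), $t_j(i)<p$ if and only if $\xi_i<\zeta_p$. Let

$$A[p]=\#\{i:\xi_i<\zeta_p\}-\zeta_p,\qquad0\le p\le2^j.$$

Then $|A[p]|\le1$, and $A[p]=0$ whenever $\zeta_p$ is an integer. After periodic extension, $nw_j=\Delta A$. This proves the claim for $j\le a$. Summation by parts gives the first bound in (15).

For the second bound, let $P=2^{j-a+1}$. We claim that

$$\Big|\sum_{q=0}^{p-1}A[q]\Big|\le2P,\qquad0\le p\le2^j.\tag{17}$$

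This is trivial if $a\le1$, so assume $a\ge2$.

Call two integers *mirrored at length $\ell$* if they lie in one block $\{k\ell,\dots,(k+1)\ell-1\}$ and sum to $(2k+1)\ell-1$. Suppose that $\ell$ is even and divides $n/2$. Two such integers have the same value of $b$ and opposite parities, so their values of $e$ sum to $1$. By (6), their images under $\pi$ are mirrored at length $2\ell$. Applying this with $\ell=2m,4m,\dots,2^{a-1}m$ shows that

$$E_{a-1}(i)+E_{a-1}(i^*)=2^{a-1}-1$$

whenever $i$ and $i^*$ are mirrored at length $2m$. Consequently, the disjoint open intervals

$$I_i=i+2^{1-a}\big(E_{a-1}(i),\,E_{a-1}(i)+1\big)$$

are arranged symmetrically within each segment $[2mk,2m(k+1)]$. Note that $\xi_i\in I_i$.

Call $p$ *bad* if $\zeta_p$ lies in some $I_i$, and *good* otherwise. The segment above corresponds to the block $kP\le p\le(k+1)P$. If $p$ is a good index in this block, then so is $p^*=(2k+1)P-p$, and the symmetry gives $A[p^*]=-A[p]$. Thus the good indices of a complete block contribute zero to (17).

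If $\zeta_p\in I_i$, then multiplication by $2^{a-1}$ and (16) give

$$\lfloor p/P\rfloor=t_{a-1}(i),\qquad\lfloor n(p\bmod P)/P\rfloor=\pi^{a-1}(i).$$

So $p\bmod P$ determines $i$, which then determines $p$. There are therefore at most $P$ bad indices in total. An incomplete block contributes at most $P$ more, which proves (17).

Let $\bar A$ be the mean of $A$. The sequence $V[p]=\sum_{q=0}^{p-1}(A[q]-\bar A)$ is periodic, satisfies $|V|\le4P$, and has $nw_j=\Delta\Delta V$. Two summations by parts finish the proof. ■

**Lemma 3:** For $S=S_n$, every $j\le J$, and every signal $u$,

$$|\langle w_j,|u|\rangle|\le\frac{32}{n}\sum_{h<2^{j-a}}\frac{\|D_hu\|_1}{h}.$$

*Proof:* We may assume $j>a$. Let $g=|u|$ and $h_0=2^{j-a-1}$. Since $\Lambda_1*g=g$, (11) gives

$$g=\Lambda_{h_0}*g-\frac14\sum_{h<h_0}\Lambda_h*D_hg.$$

Apply the second bound of (15) to the first term, and the first bound to the others. Using (11) again,

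$$n|\langle w_j,g\rangle|\le\frac{16\|D_{h_0}g\|_1}{h_0}+\sum_{h<h_0}\frac{\|D_hg\|_1}{2h}.$$

The claim follows from (12). ■

**Lemma 4:** Assume (5). Let $\Gamma=\check\theta*\eta$ and $r=j-l$. Then

$$\sum_{h<2^{j-a}}\frac{\|D_h\Gamma\|_1}{h}\le C\,2^{-r/2-\sigma|r|}\min(2^{r-a},1).$$

*Proof:* Let $\rho=2^{-(j+l)/2-\sigma|r|}$. Up to a translation, $D_1\Gamma=\Delta\check\theta*\Delta\eta$. The factor of lower level has zero sum and a support of length at most $C2^{\min(j,l)}$. The convolution is thus a combination of differences of the other factor, with steps bounded by this length. By (5) and (9), $\|D_1\Gamma\|_1\le C\rho$. Then (11) gives

$$\|D_h\Gamma\|_1\le C\rho h^2.\tag{18}$$

This argument applies equally to scaling and wavelet sequences of any levels. By (18), the terms with $h<2^l$ contribute at most $C\rho\min(2^{j-a},2^l)$.

Terms with $h\ge2^l$ occur only if $l<j-a$. In that case $l<J$, so $\eta=\Delta\Psi_l$ and

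$$\|D_h\Gamma\|_1\le2\|\Delta_h\Delta\theta\|_1\|\Psi_l\|_1\le C\rho\,4^l(h/2^l)^\sigma.$$

Since $\sigma<1$, these terms contribute at most $C\rho2^l$. The total is at most $C\rho\min(2^{j-a},2^l)$, as claimed. ■

**Lemma 5:** Let $S$ be any list, and let $v_j[p]=\mu_j[p]-\mu_j[p+2^{j-1}]$. For $1\le j\le J-1$, $\omega=\pi/2^j$, $0<\tau\le1$, and $q\in\mathbb Z$,

$$\mathcal L(S)\ge c\,\Big|\sum_{p=0}^{2^j-1}v_j[p+q]\,\chi[p]\Big|,\qquad\chi[p]=\big(\tau|\cos2\omega p|-|\sin\omega p|\big)_+.\tag{19}$$

*Proof:* The product $\prod_{r\ge1}\big(|\widehat\varphi_1(\pi/2^r)|/\sqrt2\big)$ converges to a positive number. By (8), both $|\widehat\psi_j(\omega)|$ and $|\widehat\psi_j(2\omega)|$ are therefore at least $c2^{j/2}$. So there are sinusoids $\mathbf x$ and $\mathbf z$, of amplitude at most $C2^{-j/2}$, whose coefficients $u_{\psi_j}[p]$ are $\sin\omega(p-q)$ and $\cos2\omega(p-q)$, respectively.

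Since $\widehat\varphi_1(\pi)=0$, the coefficients of $\mathbf z$ vanish except for $\psi_1,\dots,\psi_j$, and those of $\mathbf x$ vanish except for $\psi_1,\dots,\psi_{j+1}$. The bound $|\widehat\psi_l(\nu)|\le|\nu|\,\|\Psi_l\|_1$ gives

$$R(\mathbf x)+R(\mathbf z)\le CN2^{-j/2}\sum_{l\le j+1}2^{l/2-j}\le CN2^{-j}.$$

Consider

$$G(k)=R_k(\mathbf x+\tau\mathbf z)+R_k(\mathbf x-\tau\mathbf z)-2R_k(\mathbf x).$$

Only $\psi_1,\dots,\psi_j$ contribute to $G$, and the levels below $j$ contribute a function of period $2^{j-1}$. Since $|u+v|+|u-v|-2|u|=2(|v|-|u|)_+$, level $j$ contributes $2N2^{-j}\chi[k-q]$. Therefore,

$$\frac1n\sum_i\big(G(s_i)-G(s_i+2^{j-1})\big)=2N2^{-j}\sum_{p=0}^{2^j-1}v_j[p+q]\,\chi[p].$$

By (14), applied to $\mathbf x\pm\tau\mathbf z$ and to $\mathbf x$, the left side has modulus at most $C\mathcal L(S)N2^{-j}$. ■

### D. Proof of Theorem 1

*Part (i).* By (10), $u_\theta=\sum_\eta2^{-l}(\check\theta*\eta)*u_\eta$. There are at most two atoms per level. Combining (13) with Lemmas 3 and 4 thus gives

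$$|R_{S_n}(\mathbf x)-R(\mathbf x)|\le\frac Cn\Big(\sum_\eta r_\eta\Big)\sum_{r\in\mathbb Z}2^{-r/2-\sigma|r|}\min(2^{r-a},1).$$

In the last sum, the terms with $r<0$ total at most $C2^{-a}$, and those with $r>a$ total at most $C2^{-(\sigma+1/2)a}$. The remaining terms total $2^{-a}\sum_{r=0}^a2^{(1/2-\sigma)r}\le C2^{-\beta a}$, because $\sigma\ne1/2$. This proves the first bound in (7).

By Lemma 1, it remains to show that $\alpha_-\ge c$. Bound $\|\check\theta*\eta\|_1$ by $\|\theta\|_1\|\eta\|_1$ if $j\ge l$, and by $\|\Psi_j\|_1\|\Delta\eta\|_1$ if $j<l$. By (9), the value of $R$ on any periodized translate of $\eta$ is at most

$$\sum_\theta2^{-j}\|\check\theta*\eta\|_1\le C\sum_j2^{-|j-l|/2}\le C.$$

Expanding $\mathbf x$ in the basis $\mathbf W_k$ gives $R(\mathbf x)\le CR_k(\mathbf x)$ for every $k$. Hence $\alpha_-\ge c$.

*Part (ii).* If $v_1,\dots,v_{a+1}$ all vanished, then $\mu_{a+1}$ would be uniform and $2^{a+1}$ would divide $n$. Since $nv_j$ takes integer values, there are $j\le a+1\le J-1$ and $q$ with $|v_j[q]|\ge1/n$. Apply Lemma 5 with $\tau=\sin\omega\ge2^{1-j}$. Then $\chi[0]=\tau$, and $\chi$ vanishes at all other residues modulo $2^j$. Hence $\mathcal L(S)\ge c/(2^an)$.

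For the Haar wavelet, take $N=2K$. Let $\mathbf x_p$ equal $1$ at $p-1$, $-1$ at $p$, and $0$ elsewhere. Its nonzero $\psi_l$-coefficients are at $p$, $p-2^{l-1}$, and $p-2^l$, with moduli $2^{-l/2}$, $2^{1-l/2}$, and $2^{-l/2}$. They contribute $2^{1-l/2}\mu_{l-1}[p]$ to (13), where $\mu_0=1$. The lowpass band contributes $2^{1-J/2}\mu_J[p]$. Thus

$$R_S(\mathbf x_p)=\sum_{l=0}^J\kappa_l\,\mu_l[p],\qquad\kappa_l=2^{(1-l)/2}\ \ (l<J),\quad\kappa_J=2^{1-J/2},\tag{20}$$

and $R(\mathbf x_p)=\sum_l\kappa_l2^{-l}<3$.

With $j$ and $q$ as above, average $R_S(\mathbf x_p)-R_S(\mathbf x_{p+2^{j-1}})$ over all $p\equiv q\pmod{2^j}$. The terms with $l<j$ cancel, and the result is $v_j[q]\sum_{l\ge j}\kappa_l2^{j-l}$. Its modulus is at least $\kappa_j/n\ge2^{-a/2}/n$. By (14), it is also at most $3\mathcal L(S)$. ■

### E. Proof of Proposition 1

Suppose that, for some $q$ and $1\le j\le J-1$, all residues $(s_i-q)\bmod2^j$ lie in $[0,2^j/32]$. Take $\tau=1/2$ in (19). For $p$ in this interval, $\chi[p]\ge1/3$ and $\chi[p+2^{j-1}]=0$. Hence $\mathcal L(S)\ge c$.

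This applies to consecutive shifts with $j=J-1$. It applies to the multiples of $K/n$, which are all even, with $j=1$. For a random list, it applies if the five leading binary digits of $s_i\bmod2^j$ vanish for every $i$. These events have probability $32^{-n}$ and are independent for $j=5,10,15,\dots$, so one of them occurs with probability tending to one.

Finally, (19) with $j=\tau=1$ gives $\mathcal L(S)\ge c|v_1[0]|$. For a random list, $v_1[0]$ is the mean of $n$ independent signs, so its expected modulus is at least $c/\sqrt n$. ■

### F. Proof of Theorem 2

Atoms of level $j$ are now tensor products of $d$ factors from $\{\varphi_j,\psi_j\}$, and there are at most $2^d$ per level. Formula (10) holds with $2^{-ld}$ in place of $2^{-l}$ and with $r_\eta=2^{-ld}\|u_\eta\|_1$.

The difference $\mu_j^{\otimes d}-2^{-jd}$ telescopes into $d$ terms. Each is $w_j$ in one coordinate times a probability distribution on the residues of the other coordinates. By symmetry, we treat the case in which $w_j$ acts on the first coordinate, and we let $\Delta_h$ and $D_h$ act on that coordinate. Define

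$$\|U\|_{(j)}=\max_Z\sum_{p_1}\sum_{p'\in Z}|U[p_1,p']|,$$

where $Z$ ranges over the cosets of $2^j\mathbb Z^{d-1}$. This norm is translation invariant, so $\|\Gamma*u\|_{(j)}\le\|\Gamma\|_{(j)}\|u\|_1$. By Lemma 3, applied line by line, the term under consideration contributes at most $32M/n$ to $|R_{S_n^d}(\mathbf x)-R(\mathbf x)|$, where

$$M=\sum_\theta\sum_{h<2^{j-a}}\frac{\|D_hu_\theta\|_{(j)}}{h}.$$

*Regular wavelets.* The filter $\check\theta*\eta$ is a tensor product whose first factor obeys (18). By (9), the absolute sum of a one-dimensional level-$j$ sequence over a coset of $2^j\mathbb Z$ is at most $C2^{-j/2}$. For each of the other $d-1$ factors of $\check\theta*\eta$, this sum is therefore at most $C2^{(l-j)/2}$. Expanding $u_\theta$ by (10), we obtain

$$M\le C\,2^{-a}R(\mathbf x)\sum_{r\in\mathbb Z}2^{(1-d/2)r-\sigma|r|}.$$

The series converges for $d\ge2$ and $\sigma>d/2-1$.

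*Haar wavelet.* Here $\|\Delta_h\check\theta\|_{(j)}\le4h2^{-jd/2}$, so $\|D_hu_\theta\|_{(j)}\le4h2^{-jd/2}\|\Delta_h\mathbf x\|_1$. Summing over $j$ gives

$$M\le C\sum_{i=0}^{J-1}2^{-(i+a)d/2}\|\Delta_{2^i}\mathbf x\|_1.\tag{21}$$

Let $\mathbf P_k$ average a signal over the cubes of side $2^{i+1}$ in the grid shifted by $k$. Then $\mathbf x-\mathbf P_k\mathbf x$ is the sum of the detail terms of levels $l\le i+1$, whose atoms have $\ell_1$-norm $2^{ld/2}$. Two samples at distance $2^i$ along the first axis share a cube for half of all $k$. For these $k$, the signal $\mathbf P_k\mathbf x$ takes the same value at both samples. Hence

$$\|\Delta_{2^i}\mathbf x\|_1\le\frac4{K^d}\sum_k\|\mathbf x-\mathbf P_k\mathbf x\|_1\le4\sum_{\eta:\ l\le i+1}2^{ld/2}r_\eta.$$

Substituting into (21) and summing over $i\ge l-1$ gives $M\le C2^{-ad/2}R(\mathbf x)$.

In both cases, the bound on the loss follows from $(1-\varepsilon)f\le f_{S_n^d}\le(1+\varepsilon)f$. ■
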